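\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Maximal tail of the sum of several large samples]{Maximal tail probability of the sum of several large samples of nonnegative random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that $k$ independent nonnegative random variables with means at most $x$ are divided into groups, and that the variables in each group are identically distributed. We ask for the largest probability that their sum is at least one. For a single group this is the problem of \L uczak, Mieczkowska and \v Sileikis, solved by Chi, Sun and Wang. For groups of size one it is a problem of Samuels, solved by Ling. We find the exact answer, for every $x$ and any number of groups, when the size of the smallest group is two or exceeds an absolute constant. For all other sizes we find it when $1/x-k\notin(0.42,0.58)$.
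\end{abstract}

\maketitle

\section{Introduction}

We study the optimal form of Markov's inequality for the total of several independent samples. Let $\mathbf k=(k_1,\dots,k_\ell)$ be positive integers with sum $k$, and split $\{1,\dots,k\}$ into groups of these sizes. Call a vector $\mathbf X=(X_1,\dots,X_k)$ \emph{admissible} if its coordinates are independent, nonnegative and, within each group, identically distributed. We want to find
\[
 m_{\mathbf k}(x)=\sup_{\mathbf X}\bP(X_1+\dots+X_k\ge1),
\]
where $\mathbf X$ runs over admissible vectors with $\cE X_i\le x$ for all $i$. Other thresholds reduce to this one by scaling. Constant variables give $m_{\mathbf k}(x)=1$ for $x\ge 1/k$, so we always take $0<x<1/k$.

The two extreme partitions are understood. For one group, \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} conjectured that
\begin{equation}\label{eq:iid}
 m_{(k)}(x)=\max\{1-(1-x)^k,\ (kx)^k\}.
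\end{equation}
The case $k=2$ is due to Hoeffding and Shrikhande~\cite{HS}. In \cite{LMS} the formula was derived from results on hypergraph matchings for $k=3$, and for $k\ge5$ and $x<1/(2k-1)$. The work of Frankl and Kupavskii~\cite{FK} extended the range to $x\le 3/(5k-2)$, and that of Fu et al.~\cite{Fu} to $x\le1/(k+1)$. Finally, Chi, Sun and Wang~\cite{CSW} proved \eqref{eq:iid} in full. At the other extreme, Ling~\cite{Ling} proved the conjecture of Samuels~\cite{S66}, which for equal means gives (cf.\ Lemma~\ref{lm:f})
\begin{equation}\label{eq:ind}
 m_{(1,\dots,1)}(x)=\max\Big\{1-(1-x)^k,\ \frac{x}{1-(k-1)x}\Big\}.
\end{equation}

We expect that in general the partition matters only through the size of its smallest group.

\begin{conjecture}\label{conj}
Let $0<x<1/k$, $r=\min\{k_1,\dots,k_\ell\}$ and $y=x/(1-(k-r)x)$. Then
\begin{equation}\label{eq:main}
 m_{\mathbf k}(x)=\max\big\{1-(1-x)^k,\ 1-(1-y)^r,\ (ry)^r\big\}.
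\end{equation}
\end{conjecture}

For $r=k$ this is \eqref{eq:iid}, and for $r=1$ it is \eqref{eq:ind}. Each of the three terms is attained by variables of mean $x$. For the first, let all variables take the values $0$ and $1$. For the other two, make the variables outside a smallest group constant, and let those inside it take the values $0$ and $x/y$, or $0$ and $x/(ry)$, respectively.

We prove the following.

\begin{theorem}\label{thm}
There is an absolute constant $r_0$ such that Conjecture~\ref{conj} holds for every $x$ whenever $r=2$ or $r\ge r_0$. It also holds for every $r$ when $1/x-k\notin(0.42,0.58)$.
\end{theorem}

Thus, for large samples, the theorem of Chi, Sun and Wang extends to any number of samples from different distributions. All three terms are needed. Indeed, let $k>r$, fix $\delta=1/x-k$, let $r$ be large, and put
\[
 \delta_*=1-\log(e-1)=0.458675\ldots.
\]
By \eqref{eq:series} below, the largest term of \eqref{eq:main} is the third if $\delta<\delta_*$, the second if $\delta_*<\delta<1/2$, and the first if $\delta>1/2$. The middle phase has no counterpart in \eqref{eq:iid} or \eqref{eq:ind}. We do not compute $r_0$, and we leave the conjecture open when $\ell\ge2$, $3\le r<r_0$ and $0.42<\delta<0.58$.

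Our proof does not use \eqref{eq:iid}, but it starts from ideas that appear, for one group, in~\cite{CSW}: an extremal distribution satisfies a first-order condition, and it has an atom at zero whose removal moves the mean of the sum to the threshold. Lemmas~\ref{lm:crit} and~\ref{lm:atom} adapt these ideas to several groups. Where \cite{CSW} goes on to localize the support and to apply the Berry--Esseen bound, we use a differential inequality obtained by exponential tilting. We also need a refinement of Ling's theorem due to Han and Nie~\cite{HN}, which is the subject of the next section.

\section{The inequality of Han and Nie}

Divide all variables by $x$, so that the threshold becomes $t=k+\delta$ with $\delta=1/x-k>0$. Adding nonnegative constants to the variables, we may assume that all means equal one. Write
\[
 S=X_1+\dots+X_k,\qquad q=\bP(S<t),
\]
and, for real $j\ge1$,
\[
 f_j=f_j(\delta)=\Big(1-\frac1{j+\delta}\Big)^j,\qquad
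 h_r=h_r(\delta)=1-\Big(1+\frac\delta r\Big)^{-r}.
\]
Note that $h_r\le 1-e^{-\delta}\le\delta$. Since $y=1/(r+\delta)$, Conjecture~\ref{conj} says that every admissible vector satisfies
\begin{equation}\label{eq:goal}
 q\ge\min\{h_r,f_r,f_k\}.
\end{equation}
As $\cE S<t$, we have $q>0$ and can define
\[
 R=\cE(t-S\mid S<t),\qquad G=R-\delta\in[0,k].
\]

\begin{theorem}[Han and Nie {\cite[Corollary 1.4]{HN}}]
For independent nonnegative random variables of mean one, $\delta>0$ and $j=\lfloor G\rfloor$,
\begin{equation}\label{eq:HN}
 \cE(t-S)_+=qR\ge(\delta+j)(1-1/R)^j .
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
If $R>1$, then \eqref{eq:HN} holds for all integers $j\ge0$, because its right-hand side is largest at $j=\lfloor G\rfloor$.

There is also a version in which the threshold equals the mean. Let $S'$ be a nonconstant sum of independent, nonnegative, finitely supported variables with means at most $d$, and let $t=\cE S'$. If $R'=\cE(t-S'\mid S'<t)>d$, then
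\begin{equation}\label{eq:HN0}
 \cE(t-S')_+\ge jd(1-d/R')^j,\qquad j=1,2,\dots.
\end{equation}
To see this, move a small mass from the largest to the smallest atom of one nonconstant summand, keeping $t$ fixed. Shift the summands so that they have mean $d$, shift the threshold accordingly, divide by $d$ and apply \eqref{eq:HN}. Then let the mass tend to zero.
\end{remark}

\begin{lemma}\label{lm:f}
\textup{(i)} If $1\le a\le j\le b$, then $f_j\ge\min\{f_a,f_b\}$. If $\delta\ge1$, then $f_j$ decreases with $j$.

\textup{(ii)} We always have $q\ge\min\{f_1,f_k\}$. If $G\ge a$ for a positive integer $a$, then $q\ge\min\{f_a,f_k\}$.
\end{lemma}

\begin{proof}
With $v=1/(j+\delta)$ we have
\begin{equation}\label{eq:series}
 \log f_j=-1+\sum_{p\ge1}\Big(\delta-\frac p{p+1}\Big)\frac{v^p}p .
\end{equation}
If $\delta\ge1$, all coefficients of the series are positive. Otherwise let $p_0$ be the index of the first negative one. The derivative in $v$, divided by $v^{p_0-1}$, is decreasing, so it can change sign only from plus to minus. This gives (i).

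If $G<1$, then \eqref{eq:HN} gives $q\ge\delta/R\ge f_1$, and if $G=k$, it gives $q\ge f_k$. Otherwise let $j=\lfloor G\rfloor$. The function $(\delta+j)v(1-v)^j$ is log-concave, and it equals $f_j$ at $v=1/(j+\delta)$ and $f_{j+1}$ at $v=1/(j+1+\delta)$. Hence $q\ge\min\{f_j,f_{j+1}\}$, and (ii) follows from (i).
\end{proof}

In particular, \eqref{eq:goal} holds if $r=1$ or $\delta\ge1$. From now on $r\ge2$.

\section{Proof of Theorem~\ref{thm}}

The argument has three steps. We first find the optimality conditions for a worst counterexample, which already settle the case $r=2$ and the case $\delta\notin(0.42,0.58)$. We then derive two inequalities from these conditions by exponential tilting. Finally, we show that for large $r$ no counterexample satisfies both.

\begin{lemma}\label{lm:crit}
Let $b\in\{2,r\}$ and $Q=\min\{h_r,f_b,f_k\}$. Suppose that $q<Q(\delta)$ for some admissible vector and some $\delta$. Then there is such a counterexample with $\delta\in(0,1)$, finite supports and means one, together with a number $\beta>0$ and numbers $\eps_1,\dots,\eps_k\ge0$, constant on groups, such that
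\begin{enumerate}
\item[(i)] $\sum_i\eps_i=\delta$ and $\bP(X_i=0)\ge\eps_i/(1+\eps_i)$;
\item[(ii)] $\bP(S<t\mid X_i=a)=q-\beta(1+\eps_i)(a-1)$ for every atom $a$ of $X_i$;
\item[(iii)] $\beta$ is a convex combination of the derivatives at $\delta$ of those functions among $h_r,f_b,f_k$ whose value at $\delta$ is $Q(\delta)$.
\end{enumerate}
\end{lemma}

We call such a counterexample \emph{critical}. Note that (i) implies $\eps_i\le\delta/r$.

\begin{proof}
As in \cite{LMS}, replace $X_i$ by $\min\{\lceil nX_i\rceil/n,t\}$. Then divide the variables and the threshold by $1+1/n$. Since $Q$ is continuous, for large $n$ we get a counterexample with means at most one and with at most $N$ atoms in each law, for some $N$.

Now minimize $q-Q(\delta)$ over $\delta\in[0,1]$ and all laws with these two properties. By truncation we may keep the atoms in $[0,k+1]$, and $q$ is lower semicontinuous in $\delta$ and in the positions and masses of the atoms. So the minimum is attained. It is negative, hence $0<\delta<1$ by Lemma~\ref{lm:f} and $Q(0)=0$. After adding constants, all means are one. Since $q<1$, some group is nonconstant.

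Let $p_g$ be the law in group $g$ and $\alpha_g$ its smallest atom. Keep $t$ fixed. Change the masses slightly to $p'_g$, raise the atom $\alpha_g$ by a small $\eta_g\ge0$, and call the new variables $X_i^*$. Their means are
\[
 \mu_g=\sum_a a\,p'_g(a)+\eta_gp'_g(\alpha_g).
\]
Let $\delta'$ be close to $\delta$, and suppose that
\begin{equation}\label{eq:constr}
 \delta'(\mu_g-\alpha_g-\eta_g)\le t-\sum_hk_h\mu_h\qquad\text{for all }g.
\end{equation}
Then the variables $1+\delta'(X_i^*-\cE X_i^*)/(t-\sum_hk_h\mu_h)$ are nonnegative and have mean one. Their sum is less than $k+\delta'$ exactly when $\sum_iX_i^*<t$. The probability of this is at most the polynomial $q(p')$ which gives $\bP(S<t)$ for the masses $p'$ and the original atoms. Thus $(p',\eta,\delta')=(p,0,\delta)$ is a local minimum of $q(p')-Q(\delta')$, which is a maximum of three smooth functions, subject to \eqref{eq:constr} and $\eta\ge0$.

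Moving mass downwards in a nonconstant group makes all inequalities \eqref{eq:constr} strict to first order, so the Karush--Kuhn--Tucker conditions apply. Let $\gamma_g\ge0$ be the multipliers of \eqref{eq:constr}, where $\gamma_g=0$ unless $\alpha_g=0$, and put $\beta=\sum_g\gamma_g$. The condition for $\delta'$ is (iii). It shows that $\beta>0$, as the three derivatives are positive. The conditions for $p'_g$ and $\eta_g$ say that, for $i$ in group $g$,
\[
 k_g\bP(S<t\mid X_i=a)+(\gamma_g\delta+k_g\beta)a
\]
is the same for all atoms $a$, and that
\[
 k_g\beta\,p_g(\alpha_g)\ge\gamma_g\delta\,(1-p_g(\alpha_g)).
\]
Setting $\eps_i=\gamma_g\delta/(k_g\beta)$, we obtain (i) and (ii).
\end{proof}

\begin{lemma}\label{lm:atom}
In a critical counterexample, for $1+\delta/r\le d\le1/\delta$ and every integer $j\ge1$,
\[
 qR\ge\delta+e^{-\delta}jd(1-d\delta)^j .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:crit}(i) we can write $X_i=B_iX_i'$ with all factors independent, $B_i\in\{0,1\}$, $\bP(B_i=1)=1/(1+\eps_i)$, $X_i'\ge0$ and $\cE X_i'=1+\eps_i\le d$. The sum $S'=\sum_iX_i'$ has mean $t$. Let $\rho=\prod_i(1+\eps_i)^{-1}$. Since $\eps_i\le\delta/r$ and the logarithm is concave,
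\[
 e^{-\delta}\le\rho\le1-h_r<1-q .
\]

For a set $I$ of indices put
\[
 S_I=\sum_{i\notin I}X_i',\quad \eps^I=\prod_{i\in I}\eps_i,\quad
 v_I=\bP(S_I\ge t),\quad w_I=\cE(S_I-t)_+ ,
\]
and let $V_n$ and $W_n$ be the sums of $\eps^Iv_I$ and of $\eps^Iw_I$ over $|I|=n$. Conditioning on the $B_i$ gives $1-q=\rho\sum_{n\ge0}V_n$. If $i\notin I$, then $w_I\ge w_{I\cup\{i\}}+v_{I\cup\{i\}}$, because $\cE X_i'\ge1$. Multiplying by $\eps^I\eps_i$ and summing, we get $\delta W_{n-1}\ge n(W_n+V_n)$. Hence $V_1\le\delta W_0-W_1$ and $V_n\le W_{n-1}-W_n$ for $n\ge2$, so
\[
 1<(1-q)/\rho\le V_0+\delta W_0 .
\]
This means that $\bP(S'<t)<\delta W_0$, where $W_0=\cE(S'-t)_+=\cE(t-S')_+$. Thus $S'$ is nonconstant and $\cE(t-S'\mid S'<t)>1/\delta$, and \eqref{eq:HN0} gives $W_0\ge jd(1-d\delta)^j$. It remains to note that $qR=\delta+\cE(S-t)_+\ge\delta+\rho W_0$.
\end{proof}

\begin{lemma}\label{lm:two}
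Every admissible vector satisfies $q\ge\min\{h_r,f_2,f_k\}$. Consequently, \eqref{eq:goal} holds if $r=2$ or $\delta\notin(0.42,0.58)$.
\end{lemma}

\begin{proof}
Otherwise take a critical counterexample with $b=2$. Since $f_1\ge f_2$ when $\delta^2+\delta\ge1$, Lemma~\ref{lm:f}(ii) gives $\delta<0.62$ and $R<2+\delta$. If $R\ge(2+\delta)/(1+\delta)$, then Remark~\ref{rem} yields $q\ge(1+\delta)R^{-1}(1-R^{-1})\ge f_2$. So $R<(2+\delta)/(1+\delta)$. As $q<\min\{\delta,f_2\}$, it follows that
\[
 qR-\delta<\min\Big\{\frac\delta{1+\delta},\ \frac{1+\delta}{2+\delta}-\delta\Big\}
 \le\min\Big\{\frac\delta{1+\delta},\ \frac12-\frac{3\delta}4\Big\}.
\]
The last expression is always at most $1/4$, and it is at most $1/8$ if $\delta\ge1/2$. But Lemma~\ref{lm:atom} with $j=1$ gives $qR-\delta>0.28$ for $\delta\le1/2$ (take $d=1.25$), and $qR-\delta>0.13$ for $\delta<0.62$ (take $d=1.31$). This contradiction proves the first assertion, and with it the case $r=2$.

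Let $r\ge3$. On $[0,0.42]$ the function $f_2-1+e^{-\delta}$ decreases, since $f_2'\le1/4$, and it is positive at $0.42$. So $f_2\ge h_r$ there. On $[0.58,1]$ the function $\log(f_2/f_3)$ has derivative $(3-\delta)/((1+\delta)(2+\delta)(3+\delta))>0$, and it is positive at $0.58$. By Lemma~\ref{lm:f}(i), $f_2\ge f_k$ for all $\delta\ge0.58$. In both ranges we get $q\ge\min\{h_r,f_k\}$.
\end{proof}

For the second step, fix a critical counterexample. Write $\tE$ for expectation conditioned on $S<t$, and put
\begin{gather*}
 Y_i=X_i-1,\qquad D=t-S=\delta-\sum_iY_i,\qquad \sigma_i^2=\cE Y_i^2,\\
 c_i=\frac{q}{\beta(1+\eps_i)},\qquad z_i=\frac{\sigma_i^2}{c_i},\qquad a_i=c_i+z_i .
\end{gather*}
By Lemma~\ref{lm:crit}(ii), $-1\le Y_i\le c_i$, and for every function $F$
\begin{equation}\label{eq:marg}
 \tE F(Y_i)=\cE\big[(1-Y_i/c_i)F(Y_i)\big].
\end{equation}
In particular $\tE Y_i=-z_i$. Hence $\sum_iz_i=G>0$, and $0\le z_i\le\min\{1,G/r\}$ because $z_i$ is constant on groups. With $Y_i'$ an independent copy of $Y_i$, define
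\begin{gather*}
 L_i(\theta)=\cE e^{-\theta Y_i},\qquad u_i=L_i'/L_i,\qquad
 N_i(\theta)=\cE\big[(Y_i'-Y_i)_+^2e^{-\theta Y_i}\big],\\
 Z(\theta)=\cE e^{\theta D}=e^{\delta\theta}\prod_iL_i(\theta).
\end{gather*}

\begin{lemma}\label{lm:tilt}
For $\theta\ge0$,
\[
 \tE\Big[\Big(D-\frac{Z'(\theta)}{Z(\theta)}\Big)e^{\theta D}\Big]\le\sum_i\frac{N_i(\theta)}{c_iL_i(\theta)} .
\]
For $\theta\le0$ the reverse inequality holds.
\end{lemma}

\begin{proof}
The left-hand side is $\sum_i\tE[(-Y_i-u_i)e^{\theta D}]$. The variable $D_i=D+Y_i$ is independent of $(Y_i,Y_i')$. Exchanging $Y_i$ and $Y_i'$ on the event $Y_i'<Y_i$, we find that
\begin{align*}
 qL_i\,\tE\big[(-Y_i-u_i)e^{\theta D}\big]
 &=\cE\big[(Y_i'-Y_i)e^{\theta(D_i-Y_i-Y_i')}\mathbf 1_{D_i>Y_i}\big]\\
 &=\cE\big[(Y_i'-Y_i)_+e^{-\theta Y_i}e^{\theta(D_i-Y_i')}\mathbf 1_{Y_i<D_i\le Y_i'}\big].
\end{align*}
On the last event, $e^{\theta(D_i-Y_i')}$ is at most one if $\theta\ge0$ and at least one if $\theta\le0$. For atoms $v<v'$ of $Y_i$, Lemma~\ref{lm:crit}(ii) gives $\bP(v<D_i\le v')=q(v'-v)/c_i$. So without this factor the expectation equals $qN_i/c_i$.
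\end{proof}

Negative values of $\theta$ give a lower bound on the numbers $a_i$. Below, square brackets after $\varphi$ denote divided differences of the function $\varphi(w)=e^{\tau w}$. These increase with each argument.

\begin{lemma}\label{lm:neg}
Let $\tau>0$ satisfy $\tau\sum_iz_ie^{\tau a_i}\le1$. Then there are $\xi_i\in[0,1-z_i]$ and $\Lambda_i\in[1,1+\tau e^{\tau a_i}]$ such that
\begin{equation}\label{eq:neg}
 \sum_i\frac{z_i}{\Lambda_i}\Big(e^{\tau a_i}-\xi_ic_i(c_i+1)\varphi[-1,0,a_i]-e^{\tau(R-\xi_i)}\Big)\ge0 .
\end{equation}
In particular, $q/\beta\ge\max_ic_i\ge R-1$.
\end{lemma}

\begin{proof}
Put $U_i=Y_i+z_i$ and $\Lambda_i=\Lambda_i(\tau)=\cE e^{\tau U_i}$. Constant variables contribute nothing to the sums below. Consider a nonconstant one, and drop its index. Let $X'=Y'+1$ and
\[
 \xi=\frac{\tE U^2}{z(c+1)} .
\]
By \eqref{eq:marg}, $\tE U^2=\sigma^2-\cE Y^3/c-z^2$, and therefore
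\[
 \cE\big[(X'-X)_+^2XX'\big]=\cE X^3-(\cE X^2)^2=\sigma^2(c+1)(1-z-\xi).
\]
This shows that $\xi\le1-z$. As $X'\le c+1$ and $\cE(X'-X)_+^2=\sigma^2$, it also shows that $\cE[(X'-X)_+^2U]\ge-\sigma^2\xi$. By Jensen's inequality,
\begin{equation}\label{eq:N}
 \frac{N(-\tau)}{cL(-\tau)}=\frac{\cE[(X'-X)_+^2e^{\tau U}]}{c\Lambda}\ge\frac{ze^{-\tau\xi}}{\Lambda}.
\end{equation}
Next, $\cE U=z$, $\tE U=0$, $U\ge-1$ and $c-Y=a-U$. So \eqref{eq:marg} gives
\begin{equation}\label{eq:Lam}
\begin{split}
 \Lambda'(\tau)&=ze^{\tau a}-c\,\tE\big(U\varphi[U,a]\big)
 =ze^{\tau a}-c\,\tE\big(U^2\varphi[U,0,a]\big)\\
 &\le z\big(e^{\tau a}-\xi c(c+1)\varphi[-1,0,a]\big).
\end{split}
\end{equation}
This is valid for every $\tau>0$, whence $\Lambda\le1+\tau e^{\tau a}$. Also $\Lambda\ge e^{\tau z}\ge1$.

Now let $B=\sum_i\Lambda_i'/\Lambda_i$ and $\Sigma=\sum_iU_i=R-D$. By \eqref{eq:Lam} and the hypothesis, $\tau B\le1$. Hence, for all real $w$,
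\[
 (\tau B-w)e^w=(1-w)e^w-(1-\tau B)e^w\le1-(1-\tau B)(1+w).
\]
As $\tE\Sigma=0$, taking $w=\tau\Sigma$ gives $\tE[(B-\Sigma)e^{\tau\Sigma}]\le B$. On the other hand, $Z'(-\tau)/Z(-\tau)=R-B$, so Lemma~\ref{lm:tilt} and \eqref{eq:N} yield
\[
 \tE\big[(B-\Sigma)e^{\tau\Sigma}\big]\ge\sum_i\frac{z_i}{\Lambda_i}e^{\tau(R-\xi_i)} .
\]
Together with \eqref{eq:Lam}, this proves \eqref{eq:neg}. The hypothesis holds for all small $\tau$, and then \eqref{eq:neg} forces $a_i\ge R-\xi_i$, and so $c_i\ge R-1$, for some $i$.
\end{proof}

Positive values of $\theta$ give a lower bound on $q$. Write
\[
 \psi(a,\theta)=\int_0^\theta e^{-as}\,ds=\frac{1-e^{-a\theta}}a .
\]

\begin{lemma}\label{lm:pos}
Let $c_*=\min_ic_i$ and $\psi_i=\psi(a_i,\theta)$. If $c_*G\ge\delta(1+G/r)$, then
\begin{equation}\label{eq:pos}
 \frac1q-1\le\int_0^\infty e^{-R\theta}\Big(G+\sum_i\frac{z_i\psi_i}{1-z_i\psi_i}\Big)\prod_i\frac1{1-z_i\psi_i}\,d\theta .
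\end{equation}
\end{lemma}

\begin{proof}
Let $\theta\ge0$. We begin with two estimates for a single variable, again without the index. For $v>w\ge0$ we have
\[
 (v-w)^2e^{-\theta w}\le v(v-w)e^{-\theta w}+w(w-v)e^{-\theta v}.
\]
Summing over pairs of atoms of $X$, we get
\begin{equation}\label{eq:Nup}
 N\le\cE\big[X'(X'-X)e^{-\theta Y}\big]=(\sigma^2+u)L .
\end{equation}
Next let $\widetilde L(\theta)=\tE e^{-\theta Y}$. By \eqref{eq:marg}, $c\widetilde L=cL+L'$. The function $\log\widetilde L$ is convex and has slope $z$ at zero, so $\widetilde L(s)\le\widetilde L(\theta)e^{-z(\theta-s)}$ for $0\le s\le\theta$. Hence
\begin{align*}
 L(\theta)&=e^{-c\theta}\widetilde L(0)+c\int_0^\theta e^{-c(\theta-s)}\widetilde L(s)\,ds\\
 &\le\widetilde L(\theta)(e^{-a\theta}+c\psi)=\widetilde L(\theta)(1-z\psi).
\end{align*}
Since $c+u=c\widetilde L/L$, we conclude that
\[
 u_i\ge u_i^0:=\frac{c_iz_i\psi_i}{1-z_i\psi_i}=\frac d{d\theta}\big(z_i\theta+\log(1-z_i\psi_i)\big).
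\]
In particular $Z\ge Z_0:=e^{R\theta}\prod_i(1-z_i\psi_i)$. Note also that $u_i^0\le z_i$.

The ratio $\tE e^{\theta D}/Z(\theta)$ equals one at zero and tends to $1/q$ at infinity. Its derivative is the left-hand side in Lemma~\ref{lm:tilt} divided by $Z$. So \eqref{eq:Nup} gives
\[
 \frac1q-1\le\int_0^\infty\Big(G+\sum_i\frac{u_i}{c_i}\Big)\frac{d\theta}Z
 \le\int_0^\infty\Big(H+\frac{Z'}{c_*Z}\Big)\frac{d\theta}Z,
\]
where
\[
 H=G-\frac\delta{c_*}-\sum_iu_i^0\Big(\frac1{c_*}-\frac1{c_i}\Big).
\]
As $1/c_*-1/c_i\le\delta/(rc_*)$, the hypothesis implies $H\ge0$. Moreover $\int_0^\infty Z'/Z^2=\int_0^\infty Z_0'/Z_0^2=1$. Thus the last integral does not decrease when $Z$ is replaced by $Z_0$, and after this replacement it is the right-hand side of \eqref{eq:pos}.
\end{proof}

We come to the last step.

\begin{lemma}\label{lm:large}
There is an absolute constant $r_0$ such that \eqref{eq:goal} holds whenever $r\ge r_0$.
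\end{lemma}

\begin{proof}
Otherwise there is a sequence of partitions with $r\to\infty$, each with a critical counterexample for $b=r$. By Lemmas~\ref{lm:two} and~\ref{lm:f}(ii), $0.42<\delta<0.58$ and $G<r$. Also $q<f_r=1/e+o(1)$. Lemma~\ref{lm:atom} with $j=1$ and $d=1+\delta/r$ gives
\[
 qR\ge\delta+(1-\delta)^2-o(1)\ge3/4-o(1),
\]
so eventually $R>2$. By Lemma~\ref{lm:neg}, eventually $c_*>0.9$, and then $c_*G>2\delta$. Hence \eqref{eq:pos} applies. Passing to a subsequence, we may assume that $R$ tends to infinity or is bounded.

\medskip
\noindent\emph{Case 1: $R\to\infty$.} All implied constants below are absolute. Put
\[
 \pi_i=z_i/G,\qquad m=\sum_i\pi_i(1-z_i),
\]
and let $\Pi$ be the largest total $\pi$-weight of a group. Then $z_i\le\Pi G/r$ for all $i$, so
\begin{equation}\label{eq:m}
 m\ge1-\Pi\qquad\text{and}\qquad m\ge1-G/r>0 .
\end{equation}

We claim that there are numbers $e_i\le a_i-R$ with
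\begin{equation}\label{eq:e}
 |e_i|\le4,\qquad\sum_i\pi_i|e_i|=O(m),\qquad\sum_i\pi_ie_i=O(m/R).
\end{equation}
If all $a_i\ge R$, take $e_i=0$. Otherwise $c_*<R$. Since $R-1\le\max_ic_i\le(1+\delta/r)c_*$ and $R<r+\delta$, it follows that $|a_i-R|\le2$ for all $i$. So Lemma~\ref{lm:neg} applies with $\tau=1/(2R)$. For large $R$,
\[
 c_i(c_i+1)\varphi[-1,0,a_i]\ge\tfrac12c_i^2\tau^2e^{-\tau}\ge\tau e^{\tau R}.
\]
Together with $e^{-\tau\xi_i}\ge1-\tau\xi_i$, this turns \eqref{eq:neg} into
\[
 \sum_i\pi_i\Lambda_i^{-1}\big(e^{\tau(a_i-R)}-1\big)\ge0 .
\]
Choose $s\in[0,2]$ so that the sum vanishes when each $a_i-R$ is replaced by $e_i=a_i-R-s$. As $\Lambda_i=1+O(1/R)$, we get $\sum_i\pi_ie_i(1+O(1/R))=0$. By \eqref{eq:m}, the indices outside a heaviest group contribute $O(m)$ to $\sum_i\pi_i|e_i|$. Since $e_i$ is constant on that group, the last equation shows that it contributes $O(m)$ as well. Now \eqref{eq:e} follows.

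The integrand in \eqref{eq:pos} increases with each $\psi_i$, so we may use $\psi_i=\psi(R+e_i,\theta)$ there instead. Let $\psi=\psi(R,\theta)$. Uniformly in $\theta$, we have $|\partial_a^n\psi(a,\theta)|\le n!/a^{n+1}$. Hence \eqref{eq:e} gives
\[
 \psi_i-\psi=O(|e_i|/R^2),\qquad\sum_i\pi_i(\psi_i-\psi)=O(m/R^3).
\]
Expanding the logarithm, we have
\begin{multline*}
 -\log(1-z_i\psi_i)=z_i\Big(-\log(1-\psi)+\psi_i-\psi\\
 -\tfrac12(1-z_i)\psi^2+O\big((|e_i|+1-z_i)/R^3\big)\Big).
\end{multline*}
Summing over $i$, and treating the other factor of the integrand in the same way, we obtain
\begin{align*}
 \prod_i\frac1{1-z_i\psi_i}&=(1-\psi)^{-G}\big(1-\tfrac12mG\psi^2+O(m/R^2)\big),\\
 G+\sum_i\frac{z_i\psi_i}{1-z_i\psi_i}&=\frac G{1-\psi}\big(1+O(m/R^2)\big).
\end{align*}
Substitute $v=R\psi$ in \eqref{eq:pos}. Since $\int_0^1v^2e^v\,dv=e-2$,
\begin{align*}
 \frac1q&\le1+\int_0^1\frac GR\Big(1-\frac vR\Big)^{-G-1}\Big(1-\frac{mv^2}{2R}+O\Big(\frac m{R^2}\Big)\Big)dv\\
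 &=\frac1{f_G}-\frac{(e-2)m}{2R}+O\Big(\frac m{R^2}\Big).
\end{align*}
By \eqref{eq:series}, the derivative of $1/f_j$ in $j$ is $(e(\delta-1/2)+O(1/j))/j^2$. As $\delta>0.42$, it is at least $-1/(4j^2)$ for large $j$. So, by \eqref{eq:m},
\[
 \frac1{f_G}\le\frac1{f_r}+\frac14\Big(\frac1G-\frac1r\Big)\le\frac1{f_r}+\frac m{4G}.
\]
Since $(e-2)/2>1/4$, eventually $q>f_r$, a contradiction.

\medskip
\noindent\emph{Case 2: $R$ is bounded.} We may assume that $\delta$, $R$ and $G$ converge, and from now on these letters denote the limits. We may also assume that $q/\beta\to c$, where $1\le c\le\infty$ by Lemma~\ref{lm:neg}. Uniformly in $i$, we have $z_i\to0$ and $c_i\to c$. Put $\psi=\psi(c,\theta)$, which is zero if $c=\infty$. Dominated convergence in \eqref{eq:pos} gives
\begin{equation}\label{eq:lim}
 e-1\le\int_0^\infty G(1+\psi)e^{G\psi-R\theta}\,d\theta .
\end{equation}
For $c=\infty$ the integral equals $G/R<1$, so $c$ is finite.

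We next identify $\delta$ by means of Lemma~\ref{lm:crit}(iii). Along the sequence, $f_r$ and $f_k$ tend to $1/e$ and their derivatives in $\delta$ tend to zero, while $h_r\to1-e^{-\delta}$ and $h_r'\to e^{-\delta}$. If $\delta>\delta_*$, then $\beta\to0$. As $q$ is bounded away from zero by Lemma~\ref{lm:atom}, this gives $c=\infty$. If $\delta<\delta_*$, then $\beta\to e^{-\delta}$, and $q<h_r$ gives $c\le e^\delta-1<1$. Both are impossible, so $\delta=\delta_*$. Lemma~\ref{lm:atom} with $j=2$ now yields
\[
 G\ge e\big(\delta+2e^{-\delta}(1-\delta)^2\big)-\delta>1.79 .
\]

We claim that
\begin{equation}\label{eq:c}
 c\ge\min\Big\{G+\frac1{12},\ \frac{4G-2}3\Big\}.
\end{equation}
This is clear if $c\ge1.05G$. Otherwise put $\tau=5/(9G)<0.311$. Then $\tau Ge^{\tau c}<\frac59e^{7/12}<1$, so Lemma~\ref{lm:neg} eventually applies, and one of the brackets in \eqref{eq:neg} is nonnegative. Note that $c(c+1)\varphi[-1,0,c]=e^{\tau c}-1-c(1-e^{-\tau})$. In the limit we obtain $\xi\in[0,1]$ with
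\[
 (1-\xi)e^{\tau c}+\xi\big(1+c(1-e^{-\tau})\big)\ge e^{\tau(R-\xi)}\ge e^{\tau(R-1)}\big(1+\tau(1-\xi)\big).
\]
The outer expressions are affine in $\xi$, so the inequality between them holds at $\xi=0$ or at $\xi=1$. In the first case $c\ge R-\tau/2>G+1/12$. In the second,
\begin{align*}
 c+1\ge\frac{e^{5/9+\delta\tau}-1}{e^\tau-1}
 &\ge(0.742+0.79\tau+0.18\tau^2)\Big(\frac1\tau-\frac12\Big)\\
 &\ge\frac{4G}3+0.419-0.215\tau-0.09\tau^2\ge\frac{4G+1}3 .
\end{align*}
This proves \eqref{eq:c}.

It remains to show that \eqref{eq:lim} and \eqref{eq:c} are incompatible. We have $\int_0^\infty\psi^ne^{-R\theta}d\theta=n!/\prod_{l=0}^n(R+lc)$, so the integral in \eqref{eq:lim} equals
\[
 \sum_{n\ge0}(G+n)p_n,\qquad\text{where}\quad p_n=\frac{G^n}{\prod_{l=0}^n(R+lc)} .
\]
This sum decreases with $c$. By \eqref{eq:c} we may therefore replace $c$ by $\gamma G$, where
\[
 s=1/G\in(0,0.56),\qquad\gamma=\min\{1+s/12,\ (4-2s)/3\}.
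\]
Adding up the relations $Rp_0=1$ and $(R+nc)p_n=Gp_{n-1}$ gives $c\sum_nnp_n=1-\delta\sum_np_n$. Thus \eqref{eq:lim} implies
\begin{equation}\label{eq:Phi}
 e-1\le\Phi+\frac s\gamma(1-\delta s\Phi),\qquad
 \Phi=\Phi(s)=\sum_{n\ge0}\prod_{l=0}^n\frac1{1+\delta s+l\gamma}.
\end{equation}

Suppose first that $s\le4/9$, so that $\gamma=1+s/12$. With $y_l=(\delta+l/12)/(l+1)$,
\[
 \Phi(s)=\sum_{n\ge0}\frac1{(n+1)!}\prod_{l=0}^n\frac1{1+y_ls}.
\]
Hence $\Phi''\ge0\ge\Phi'''$ and $\Phi(0)=e-1$. Termwise differentiation gives $\Phi'(0)=-1.039\ldots$ and $\Phi''(0)=1.117\ldots$. Therefore
\[
 1.25<e-1-1.04s\le\Phi\le e-1-1.03s+0.56s^2 .
\]
In particular $\delta\Phi>0.56$ and $\delta s\Phi<1$. So the right-hand side of the inequality in \eqref{eq:Phi} is at most $\Phi+s-0.56s^2\le e-1-0.03s$, a contradiction.

Suppose finally that $4/9\le s\le0.56$, so that $\gamma=(4-2s)/3$. On this interval $\Phi$ is convex, being a sum of log-convex functions. Since $\Phi(4/9)=1.346\ldots$ and $\Phi(0.56)=1.301\ldots$, we have $\Phi\le1.53-0.4s$. As $\delta s^2<\gamma$, we may substitute this bound for $\Phi$ in \eqref{eq:Phi}. Using $\delta(1.53-0.4s)>0.599$, we get
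\[
 e-1\le1.53-0.4s+\frac{3s}4\cdot\frac{1-0.599s}{1-0.5s}\le1.53+0.31s<1.71,
\]
which is false.
\end{proof}

Lemmas~\ref{lm:f}, \ref{lm:two} and~\ref{lm:large} give the upper bound in all cases of Theorem~\ref{thm}, and the three examples after Conjecture~\ref{conj} give the matching lower bound.

\end{document}
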